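# Decision-Identifiable Control of Nonlinear Networks with Quantal Transmission

Claude

*Autonomous unpublished manuscript*

## Abstract

A probe adds an event to a network, whereas suppression removes events. In stable nonnegative linear Hawkes networks, a transport formula for stationary rates connects the two. We establish this connection without linearity. We assume that each target acts only by releasing a random number of quanta, with finite mean and independent latencies that have densities, and that a probe releases quanta in the same way. Everything downstream may be nonlinear, inhibitory, non-Markov and hidden. If the generating function of the release counts has no zero in the closed unit polydisc, then the response laws of finite probe trains determine the entire observed law under every gain-suppression policy, including closed-loop policies. The condition holds for Poisson release, and hence for all those Hawkes networks. It also holds for binomial release with probability below one half. For bounded latencies it is necessary as well as sufficient. On a fixed horizon, and given an exponential tail for the number of blocked events, an explicit protocol estimates any bounded outcome to accuracy $\varepsilon$ with polynomially many trials of $O(\log(1/\varepsilon))$ pulses each. This pulse count has optimal order in the worst case. When mean responses are additive and counts have exponential moments, the linear transport formula follows as a special case.

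## 1 Introduction

Choosing where to suppress a pathological network requires predicting an action that has not yet been performed. The available experiments stimulate a few recorded sites, and most of the network stays out of view. Anonymous (2026) showed that such experiments can suffice. In a stable nonnegative linear Hawkes network with calibrated probes, the integrated probe response $R$ and the baseline rates $r$ determine the stationary observed rates under every local gain reduction (their Theorem 2).

That argument uses linearity in an essential way: removing an event has the opposite mean effect to adding one, whatever the state of the network. Inhibition, saturation and thresholds break this symmetry. Natural events also tend to occur in particular hidden states, so their effect can differ from that of a randomly timed pulse. The authors leave signed interactions and state-dependent propagation open.

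We show that randomness in the *output of the target* can replace linearity of the *network*. Suppose an event acts through a random packet of quanta, as in the classical description of synaptic release (del Castillo & Katz, 1954). Adding an event then convolves the network input with the law of one packet. Under a condition on the release counts, this convolution can be undone by a signed combination of later pulses. One can therefore let an event occur, cancel it in expectation, and delete it from the record. For every bounded outcome $F$ on a finite horizon, this gives

$$
\mathbb E^{\alpha}F(N)=\lim_{n\to\infty}\mathbb E\big[W_n\,F(N^\circ)\big].\tag{1}
$$

The left side refers to the network under a suppression policy $\alpha$. The right side refers to an experiment that only stimulates. Here $N^\circ$ is the record with the cancelled events deleted, and $W_n$ is a known signed weight. We make two contributions:

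**Predicting suppression outcomes in nonlinear networks.** For quantal targets with a zero-free release generating function, we prove Equation (1) with an explicit error bound (Theorem 1). Compared with the linear theorem, the downstream dynamics are arbitrary, the policy may be closed-loop, and the conclusion covers the whole observed law. The measurements are richer: we use response laws for pulse trains. Under additivity and moment conditions, $(R,r)$ again suffices for long-run rates, which recovers the linear theorem (Theorem 2).

**Locating the limits of probe-based prediction.** For bounded latencies, a single zero of the generating function allows two networks with identical responses and opposite suppression benefits (Theorem 3). Even for Poisson release, accuracy $\varepsilon$ can require order $\log(1/\varepsilon)$ pulses in a trial, however many trials are run (Theorem 4). Our protocol attains this order.

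## 2 Related Work

**Hidden structure in point-process networks.** The closest result is the transport theorem of Anonymous (2026), from which we take the intervention, the calibrated probe and the notion of decision identifiability. It builds on the decomposition of effective interactions into hidden paths (Brinkman et al., 2018). Jin & Huang (2026) recover latent Hawkes structure from rank constraints. Jung & Lee (2026) use third-order cumulants for generic local identification under a common signal. These results concern linear models or linearized interactions. In our class, passive observation does not determine suppression outcomes (Theorem 4 with $n=0$).

**Interventions on event rates.** Incremental interventions (Kennedy, 2019) and their intensity-scaling counterparts (Zhao et al., 2026) are identified in the absence of unmeasured confounding. Jiang et al. (2023) use an instrument for point-process treatments, with confounding that enters the outcome model additively. Tolle et al. (2026) identify nonlinear state-space dynamics from stimulation, under injective emissions and on the observed support of the inputs. We allow arbitrary hidden confounding of the target's events and predict an action that the experiments never perform. To our knowledge, no earlier result does this for unrestricted downstream dynamics.

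**Signed combinations of experiments.** Cancelling a disturbance by adding further disturbances with signed weights is the idea of probabilistic error cancellation (Temme et al., 2017). Rubinstein (2024) applies it to classical channels. Approximate inverses of polynomial cost also underlie population recovery (Moitra & Saks, 2013). We borrow this idea. The difficulty here is that the inverse must be built from whole packets of unknown law, and only from packets released *after* the event to be cancelled. We handle it with the inversion step of Schulz (1933), continued along the release time. This is a constructive form of the classical fact that invertibility in a closed subalgebra persists along a path of invertible elements (Rudin, 1991, Chapter 10).

## 3 Model and intervention target

Let $O$ be a finite set of recorded populations and $\mathcal J\subseteq O$ the eligible targets.

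**Assumption 1 (Quantal output and calibrated probes).** *An event of target $j$ releases a packet of $Q_\ell$ quanta on each of the channels $\ell=1,\dots,L$. The count vector has generating function $G_j(z)=\mathbb E\prod_\ell z_\ell^{Q_\ell}$ and finite means $\bar Q_{\ell j}$. Each quantum on channel $\ell$ arrives after an independent latency with density $f_{\ell j}$ on $(0,\infty)$. Packets are drawn afresh, independently of the network state, and target events act on the network only through them. A pulse at target $j$ releases a packet with the same law and has no other effect.*

A *network* consists of a random element $\omega$ and a measurable causal map. The element $\omega$ contains the initial state and all internal noise. The map takes $\omega$ and the configuration $Y$ of arriving quanta to a locally finite configuration $A$ of *candidate events* in $O\times(0,\infty)$. Causality means that $A$ up to time $t$ depends only on $\omega$ and on $Y$ up to time $t$. Hidden populations, and the influence of non-target populations, are part of this map.

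The action is a *gain policy* $\alpha$. Candidates are processed in time order, with ties in a fixed order. A candidate of target $j$ at time $s$ is retained with probability $\alpha_j(s,N|_{[0,s)})$, where $N$ is the record of retained events and $\alpha_j$ is measurable. A retained candidate enters $N$ and releases a packet. Otherwise it is *blocked*. Non-target candidates always enter $N$, and pulses never do. If target $j$ has a conditional intensity, the policy multiplies it by $\alpha_j$. We assume that every run considered has almost surely finitely many candidates in bounded intervals.

Write $\mathbb P^\alpha$ for the run under policy $\alpha$ without pulses. A *train* $\pi$ is a finite multiset of pulses $(j,s)$, and $\mathbb P_\pi$ is the law of $N$ under that train without blocking. The passive law is $\mathbb P_\emptyset$.

Constant gains $D=\operatorname{diag}(\alpha_i)$, with $\alpha_i=1$ outside $\mathcal J$, give the action of Anonymous (2026). When the long-run mean rates $r$ and $r^D$ exist, the benefit of suppressing target $j$ is

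$$
V_j(\eta)=c^\top(r-r^{D_j}),\qquad D_j=I-\eta e_je_j^\top,
$$

for burden weights $c\ge0$.

**Assumption 2 (Zero-free release).** *For every target $j$, $G_j(z)\neq0$ whenever $z\in\mathbb C^L$ and $\max_\ell|z_\ell|\le1$.*

Poisson release, with $G_j(z)=\exp\sum_\ell K_{\ell j}(z_\ell-1)$, satisfies Assumption 2 at every strength. Independent release sites give factors $1-\rho+\rho z_\ell$, and satisfy it exactly when every release probability $\rho$ is below $1/2$. Deterministic release of one or more quanta violates it. The assumptions cover the following networks.

- **Linear Hawkes networks.** In the cluster representation (Hawkes & Oakes, 1974), the children of a target event form a Poisson packet with one channel per population. Quanta on observed channels become candidates. Quanta on hidden channels start hidden cascades, whose randomness is stored in $\omega$. We may take $\mathcal J=O$.
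- **Multiplicative inhibition.** In the model of Duval et al. (2022), take nonnegative integrable kernels, affine excitatory inputs and excitatory targets. The inhibitory factor then thins Poisson quanta according to the network state.
- **Nonlinear links with signed weights.** With zero-free release, every observed or hidden population may have intensity
$$
\lambda_i(t)=\psi_i\Big(\sum_\ell\int_{(0,t)}h_{i\ell}(t-u)\,dY_\ell(u)+\sum_{k\notin\mathcal J}\int_{(0,t)}\tilde h_{ik}(t-u)\,dN_k(u)\Big),
$$
where $k$ also ranges over hidden populations, $h$ and $\tilde h$ are signed, and $\psi_i\geq0$ is bounded and measurable. The Poisson embedding of Brémaud & Massoulié (1996) supplies the causal map.

## 4 Predicting suppression outcomes from probe trains

We first invert the effect of one event, then transport the whole observed law, and finally specialize to additive responses.

### 4.1 Later pulses cancel an earlier event

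Fix a horizon $H>0$. Let $\mathcal M$ be the space of finite signed measures on finite configurations of quanta in $\{1,\dots,L\}\times[0,H]$. Multiply two measures by taking the image of their product under superposition. With the total variation norm, in which probability laws have norm one, $\mathcal M$ is a commutative Banach algebra. Its unit $1$ is the point mass at the empty configuration. For a given target, let $T_s\in\mathcal M$ be the law of a packet released at time $s$ and restricted to $[0,H]$.

For a polynomial or power series $P$, let $|P|_1$ be the sum of the absolute values of its coefficients. Let $\varpi$ be nondecreasing with $\varpi(\delta)\to0$ as $\delta\downarrow0$. We say that the release laws are *of class $(B,\varpi)$* if, for every target,

$$
|1/G_j|_1\le B,\qquad \sum_\ell \bar Q_{\ell j}\int_{\mathbb R}|f_{\ell j}(u+h)-f_{\ell j}(u)|\,du\le\varpi(|h|)\quad(h\in\mathbb R).\tag{2}
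$$

Under Assumptions 1 and 2, any finite collection of networks has a common class (Appendix A.1).

Choose $\Delta>0$ with $\varpi(\Delta)\le1/(5B)$, and put $d=\lceil H/\Delta\rceil$ and $b=2^d$. Define polynomials in $x_0,\dots,x_{d-1}$ by

$$
U_d=1,\qquad U_i=U_{i+1}(2-x_iU_{i+1}),\qquad U=U_0,\qquad\Theta=1-x_0U.\tag{3}
$$

**Lemma 1 (Packet cancellation).** *The polynomials $U$ and $\Theta$ have degree at most $b$ and coefficient norm at most $2^b$, and $\Theta(1,\dots,1)=0$. For every release law of class $(B,\varpi)$ and every $t\ge0$, the substitution $x_i=T_{t+i\Delta}$ gives*

$$
\|\Theta\|\le\tfrac14,\qquad\|U\|\le\tfrac54B,\qquad T_t^{-1}=\sum_{m\ge0}U\Theta^m.\tag{4}
$$

A monomial $x^\gamma$ represents a physical train, with $\gamma_i$ pulses at time $t+i\Delta$. A packet released at the horizon has no effect within it, so its inverse is trivial. Each step of Equation (3) moves this inverse back by $\Delta$. The coefficients depend on the release law only through its class. Appendix A.2 gives the proof.

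### 4.2 Response-equivalent networks have identical intervention laws

A *responsive protocol* chooses the pulses at each time from the earlier record and an independent random seed. It never blocks an event.

**Theorem 1 (Nonlinear intervention transport and decision equivalence).** *Fix a class $(B,\varpi)$, a horizon $H$, a gain policy $\alpha$ and an integer $n\ge1$. There is a responsive protocol, depending only on these, that delivers at most $4bn$ pulses and outputs a sub-record $N^\circ$ and a weight $|W_n|\le2^{4(b+1)n}$. For every network satisfying Assumption 1 with release laws of this class, and every measurable function $F$ of the record on $[0,H]$ with $|F|\le1$,*

$$
\Big|\mathbb E^\alpha F(N)-\mathbb E\big[W_nF(N^\circ)\big]\Big|\le\mathbb P^\alpha(\text{more than $n$ blocks in }[0,H])+2^{1-n}.\tag{5}
$$

*Consequently, let two networks with the same $O$ and $\mathcal J$ satisfy Assumptions 1 and 2, and let their laws $\mathbb P_\pi$ agree on $[0,H]$ for every finite train $\pi$. Then their observed laws on $[0,H]$ agree under every gain policy. Their hidden dynamics, channels and release laws may all differ.*

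Agreement on all horizons therefore gives the same benefits $V_j(\eta)$, whenever these exist, and the same optimal targets. The last statement of the theorem uses only trains fixed in advance, so its probes are independent of the network state.

The proof rests on one observation. Although the network is nonlinear in its input, expectations are multilinear in the *laws* of successive packets. Replacing a packet law $T_s$ by $T_sT_s^{-1}=1$ thus has exactly the effect of blocking the event, including all later feedback. Section 5 specifies the protocol, and Appendix B proves the bound.

### 4.3 Additive responses recover the linear formula

The summary $(R,r)$ remains sufficient when the mean effect of a pulse does not depend on the observed past or on other pulses.

**Assumption 3 (Additive mean response).** *There is a continuous matrix function $\Psi$, with $\Psi(t)=0$ for $t\le0$, such that*

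$$
\mathbb E_{\pi+(j,s)}\big[\mathbf 1_{\mathcal B}N[0,t]\big]-\mathbb E_\pi\big[\mathbf 1_{\mathcal B}N[0,t]\big]=\mathbb P_\pi(\mathcal B)\,\Psi(t-s)e_j\tag{6}
$$

*for all $\pi,j,s,t$ and all events $\mathcal B$ determined by the record before $s$. Moreover, for each $H$ there are $\theta>0$ and $C\geq1$ such that the total number $X$ of candidates in $[0,H]$ satisfies $\mathbb Ee^{\theta X}\le C^{1+k}$, under any nonanticipating blocking and any nonanticipating delivery of at most $k$ pulses.*

Here $N[0,t]$ is the vector of counts. Equation (6) involves only observable quantities.

**Theorem 2 (Transport of means).** *Under Assumptions 1–3, every gain policy satisfies*

$$
\mathbb E^\alpha A[0,H]=\mathbb E_\emptyset N[0,H]-\mathbb E^\alpha\sum_{\text{blocked }(j,s)}\Psi(H-s)e_j.\tag{7}
$$

*Suppose also that $\Psi(\infty)$ is finite, and put $Re_j=e_j+\Psi(\infty)e_j$ for $j\in\mathcal J$. Let $D=I-E\Lambda E^\top$, where $E$ selects targets and $\Lambda$ is the diagonal matrix of their suppression fractions. If the long-run mean candidate rates exist both passively and under $D$, and the bracket below is invertible, then*

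$$
r-r^D=RE\Lambda\big[I+E^\top(R-I)E\Lambda\big]^{-1}E^\top r.\tag{8}
$$

Equation (8) is the formula of Anonymous (2026). Their networks satisfy all these hypotheses (Appendix C.3), so their transport theorem is a special case. Theorem 2 assumes no equations for the hidden populations, and Equation (7) also covers transient and closed-loop suppression.

## 5 Allocating pulses to cancel flagged events

The protocol follows the suppression policy on paper while the network runs unsuppressed. Choose $h>0$ such that $\Delta/h$ is an integer and

$$
n\big[(1+B\varpi(h))^n-1\big]\le2^{-n}.\tag{9}
$$

Let $t(s)$ be the first multiple of $h$ strictly after $s$. Start with weight one and an empty record $N^\circ$. Add all non-target events to $N^\circ$. At each event of a target $j$, at time $s\le H$, proceed as follows.

1. *Flag* the event with probability $1-\alpha_j(s,N^\circ|_{[0,s)})$. If it is not flagged, add it to $N^\circ$ and wait for the next event.
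2. For the $k$th flag, draw $m_k\ge0$ with $\mathbb P(m_k=m)=2^{-m-1}$. If $k>n$ or $\sum_{i\le k}(m_i+1)>4n$, set the weight to zero and schedule nothing further.
3. Otherwise, write $U\Theta^{m_k}=\sum_\gamma a_\gamma x^\gamma$ and draw $\gamma$ with probability proportional to $|a_\gamma|$. For each $i$, schedule $\gamma_i$ pulses at target $j$ at time $t(s)+i\Delta$, omitting times beyond $H$.
4. Multiply the weight by $2^{m_k+1}\,|U\Theta^{m_k}|_1\operatorname{sign}(a_\gamma)$.

The final weight is $W_n$. The protocol does not depend on $F$.

**Corollary 1 (Measurement cost).** *In the setting of Theorem 1, suppose that the probability of more than $n$ blocks is at most $C_0e^{-\theta n}$ for all $n$. For $\varepsilon,\delta\in(0,1/2)$, averaging $W_nF(N^\circ)$ over $\varepsilon^{-O(1)}\log(1/\delta)$ independent trials of $O(\log(1/\varepsilon))$ pulses each estimates $\mathbb E^\alpha F(N)$ within $\varepsilon$, with probability at least $1-\delta$. The constants depend on $B,\varpi,H,C_0$ and $\theta$.*

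*Proof.* Choose $n=O(\log(1/\varepsilon))$ so that the bound in Equation (5) is at most $\varepsilon/2$. By Hoeffding's inequality, $\lceil 8\cdot2^{8(b+1)n}\varepsilon^{-2}\log(2/\delta)\rceil$ trials make the sampling error at most $\varepsilon/2$ with the required probability. ∎

The tail condition holds when target intensities are bounded, and in stable linear Hawkes networks (Appendix C.3).

## 6 Measurement conditions

Two constructions show that the release condition and the long trains are both needed. Appendix D gives the proofs.

### 6.1 Reliable release can hide the decision

**Theorem 3 (Necessity of zero-free release).** *Take release laws as in Assumption 1 with bounded latencies. Suppose that some $G_j$ vanishes at a point of the closed unit polydisc. Then there are two networks with these release laws and bounded intensities for which:*

1. *the observed law is one and the same in both networks and under all finite trains;*
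2. *for $c=\mathbf 1$ and every $\eta\in(0,1]$, the benefit $V_j(\eta)$ is positive in one network and negative in the other.*

For bounded latencies, Assumption 2 is therefore exactly the condition for decision equivalence to hold across all networks. For binomial release, the threshold is $\rho=1/2$. These networks satisfy Assumption 3 with $\Psi=0$, so Assumption 2 cannot be dropped from Theorem 2 either.

### 6.2 Short trains leave the outcome undetermined

**Theorem 4 (Necessary train length).** *Consider one target with Poisson release of mean one and exponential latency of mean one, and let $H=2$. For every $n\ge0$ there are two networks, with intensities at most $3/2$, that have the same observed law under every protocol with at most $n$ pulses. The pulse times may be arbitrary and responsive. Yet for every $\eta\in(0,1]$, under the constant gain $1-\eta$, their probabilities of a fixed observed event differ by at least*

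$$
\frac{\eta}{8}\,33^{-(n+1)}.\tag{10}
$$

All these networks share one class and one exponential tail bound. For fixed $\eta$, uniform accuracy $\varepsilon$ over them requires trials with $\Omega(\log(1/\varepsilon))$ pulses, matching Corollary 1. In particular, no function of single-pulse responses and passive data can replace Theorem 1.

## 7 Discussion and Conclusion

For targets with quantal, zero-free output, stimulation experiments determine what suppression would do, whatever the downstream network computes. Linearity serves to compress those experiments into $(R,r)$, but identification does not depend on it.

The restrictions concern the target and the cost. Probes must still be calibrated. A target may not have an additional deterministic effect, such as an instantaneous reset after each event. Theorem 3 excludes a general result for deterministic transmission, but leaves open narrower classes such as Hawkes networks with a known nonlinear link. The exponent in Corollary 1 grows exponentially with $H/\Delta$, and we do not claim that it is optimal or practical. Reducing it under mixing or smoothness conditions is the natural next step toward an experimental method.

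## A Packet cancellation

### A.1 Invertibility and continuity

We use Wiener's lemma: if a power series has absolutely summable coefficients and no zero in the closed unit polydisc, then its reciprocal has absolutely summable coefficients. This is Gelfand's invertibility criterion (Rudin, 1991, Chapter 11) for $\ell^1(\mathbb N^L)$, whose characters are the evaluations on that polydisc. Assumption 2 therefore gives $|1/G_j|_1<\infty$. Continuity of translation in $L^1$ supplies a modulus $\varpi$. Taking maxima gives a common class for finitely many networks.

Fix a target $j$. Let $\nu_{\ell,s}\in\mathcal M$ be the law of one quantum released on channel $\ell$ at time $s$, with arrivals after $H$ discarded. Independence of the latencies gives $T_s=G_j(\nu_{1,s},\dots,\nu_{L,s})$. Substituting elements of norm at most one into absolutely summable series preserves products. Hence $(1/G_j)(\nu_{1,s},\dots,\nu_{L,s})$ is an inverse of $T_s$, with norm at most $B$.

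Telescoping each monomial gives $\|T_s-T_t\|\le\sum_\ell\bar Q_{\ell j}\|\nu_{\ell,s}-\nu_{\ell,t}\|$. Discarding late arrivals cannot increase total variation. Thus

$$
\|T_s^{-1}\|\le B,\qquad\|T_s-T_t\|\le\varpi(|s-t|),\qquad T_s=1\quad(s\ge H).\tag{11}
$$

### A.2 Proof of Lemma 1

Equation (3) gives

$$
1+\deg U_i\le2(1+\deg U_{i+1}),\qquad 1+|U_i|_1\le(1+|U_{i+1}|_1)^2.
$$

Starting from $U_d=1$, we obtain $\deg U\le b-1$ and $|U|_1\le2^b-1$. The bounds for $\Theta$ follow. By induction $U_i(1,\dots,1)=1$, so $\Theta(1,\dots,1)=0$.

Now substitute $x_i=T_{t+i\Delta}$, including $x_d=1$, which is valid because $t+d\Delta\ge H$. We show by downward induction that $\|1-x_iU_i\|\le1/4$. For $i=d$ the norm is zero. If the claim holds at $i+1$, then

$$
\|U_{i+1}\|\le\|x_{i+1}^{-1}\|\,\|x_{i+1}U_{i+1}\|\le\tfrac54B.
$$

By Equation (11),

$$
\|1-x_iU_{i+1}\|\le\tfrac14+\varpi(\Delta)\cdot\tfrac54B\le\tfrac12.
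$$

The identity $1-x_iU_i=(1-x_iU_{i+1})^2$ completes the induction. At $i=0$ we get $\|\Theta\|\le1/4$ and, as above, $\|U\|\le5B/4$. Finally,

$$
T_t\sum_{m\ge0} U\Theta^m=(1-\Theta)\sum_{m\ge0}\Theta^m=1.\qquad∎
$$

## B Intervention transport

### B.1 Multilinearity in the packet laws

A *residual kernel* $q$ assigns measurably to each $(j,s)$ an element of $\mathcal M$ carried by configurations in $(s,H]$. We require $\|q\|=\sup_{j,s}\|q(j,s)\|<\infty$.

For probability kernels $q_1,\dots,q_k$, consider the following run. Flags are drawn as in step 1 of the protocol. Unflagged target events release ordinary packets. The $i$th flagged event releases a configuration drawn from $q_i$ in place of its packet. For a bounded function $\varphi$ of the candidates and flags on $[0,H]$, define:

- $I_k(q_1,\dots,q_k;\varphi)$, the expectation of $\varphi$ on the event that exactly $k$ flags occur by time $H$;
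- $I_k^+(q_1,\dots,q_k;\varphi)$, the expectation of $\varphi$ on the event that a $k$th flag occurs by time $H$, when flagging stops after that flag.

Taking $q_i=1$ blocks the flagged event. Taking $q_i=T_s$ lets it act normally.

**Lemma 2.** *Both $I_k$ and $I_k^+$ extend to multilinear forms in signed residual kernels, bounded in absolute value by $\|\varphi\|_\infty\prod_i\|q_i\|$.*

*Proof.* Let the state $\sigma$ at a flag consist of $\omega$, the current candidate, the earlier candidates with their flags, and all quanta scheduled so far. Adding a configuration $y$ after the current time changes no earlier or simultaneous candidate, by causality. The subsequent evolution uses fresh coins and packets.

The state at the next flag before the horizon therefore has a sub-probability law $\Pi(\sigma,y;d\sigma')$ that does not depend on the kernels $q_i$. Let $\Pi_0$ be the sub-probability law of the state at the first flag. Let $g(\sigma,y)$ be the conditional expectation of $\varphi$ on the event of no further flag. Then

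$$
I_k=\int\Pi_0(d\sigma_1)\,q_1(\sigma_1;dy_1)\,\Pi(\sigma_1,y_1;d\sigma_2)\cdots q_k(\sigma_k;dy_k)\,g(\sigma_k,y_k).
$$

For $I_k^+$, let $g$ be the conditional expectation of $\varphi$ with flagging stopped. In both cases $|g|\le\|\varphi\|_\infty$. The iterated integral defines the extension and gives the bound. ∎

### B.2 Fixed trains determine responsive experiments

The next lemma is the g-formula (Robins, 1986) in our setting.

**Lemma 3.** *Consider a responsive protocol with seed $\xi$ that delivers a bounded number of pulses on a finite time grid. Let $\pi(\xi,N)$ be the train it prescribes for the record $N$. For bounded or nonnegative $\varphi$,*

$$
\mathbb E\,\varphi(\xi,N)=\sum_\pi\mathbb E_\xi\int\varphi(\xi,N)\,\mathbf 1\{\pi(\xi,N)=\pi\}\,\mathbb P_\pi(dN).
$$

*Proof.* Fix $\xi$ and $\pi$. Couple the responsive run with the run under the fixed train $\pi$. Use the same $\omega$, the same packet for the $m$th natural event of each target, and the same packet for the $m$th pulse at each target and grid time.

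By causality, the records agree up to the first grid time at which the protocol departs from $\pi$. That departure is computed from the earlier record, so it is detected identically in both runs. Hence the event $\{\pi(\xi,N)=\pi\}$ is the same in both runs, and the records agree on it. Sum over the finitely many possible trains and integrate over $\xi$. ∎

### B.3 Proof of Theorem 1

**Cost.** By Lemma 1, a flag with index $m$ schedules at most $b(m+1)$ pulses. It multiplies the weight by a factor of modulus at most $2^{(b+1)(m+1)}$. Step 2 then gives the stated bounds on the pulse count and on $W_n$.

**Expectation.** Draw the pairs $(m_i,\gamma^{(i)})$ in advance, independently of the network. A flagged event at $(j,s)$ and its scheduled pulses together release a configuration with law

$$
T_sT^\gamma:=T_s\prod_iT_{t(s)+i\Delta}^{\gamma_i}.
$$

All these quanta arrive after $s$, so by causality they may be drawn at the time of the flag. Conditionally on the pairs, the experiment is thus a run of the kind in Appendix B.1.

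Let $S_m(j,s)=T_sU\Theta^m$, with the polynomials evaluated as in Lemma 1 at $t=t(s)$. The weight in step 4 cancels the sampling probabilities in steps 2 and 3. Multilinearity, with $\varphi=F(N^\circ)$ omitted from the notation, gives

$$
\mathbb E[W_nF(N^\circ)]=\sum_{k=0}^n\ \sum_{\substack{m_1,\dots,m_k\ge0\\ \sum_i(m_i+1)\le4n}}I_k(S_{m_1},\dots,S_{m_k}).\tag{12}
$$

On the other hand,

$$
\mathbb E^\alpha\big[F(N);\text{ at most $n$ blocks}\big]=\sum_{k=0}^nI_k(1,\dots,1).\tag{13}
$$

The terms with $k=0$ coincide.

**Truncation error.** Since $t(s)-s\le h\le\Delta$,

$$
\|T_sU\|\le\|T_{t(s)}U\|+\varpi(h)\|U\|\le\tfrac54+\tfrac14=\tfrac32.
$$

Hence $\|S_m\|\le\frac32\,4^{-m}$. By Lemma 1, $S:=\sum_mS_m=T_sT_{t(s)}^{-1}$, with convergence uniform in $(j,s)$.

On the index vectors omitted from Equation (12), we have $1\le2^{-4n}\prod_i2^{m_i+1}$. By Lemma 2, the inner sum in Equation (12) therefore differs from $I_k(S,\dots,S)$ by at most

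$$
2^{-4n}\Big(\sum_{m\ge0}\tfrac32\,4^{-m}2^{m+1}\Big)^k=6^k16^{-n}.
$$

Summing over $1\le k\le n$ gives at most $\frac65(3/8)^n\le2^{-n}$.

**Grid error.** Equation (11) gives $\|S-1\|\le B\varpi(h)$. Expanding each argument as $1+(S-1)$ yields

$$
|I_k(S,\dots,S)-I_k(1,\dots,1)|\le(1+B\varpi(h))^k-1.
$$

By Equation (9), the sum over $1\le k\le n$ is at most $2^{-n}$. Adding the probability of the runs omitted from Equation (13) proves Equation (5).

**Decision equivalence.** Place the two networks in a common class and use the same protocol for both. The pair $(W_n,N^\circ)$ is a function of the seed and the record. By Lemma 3, $\mathbb E[W_nF(N^\circ)]$ is the same in both networks. Each suppressed run has finitely many blocks almost surely, so the right side of Equation (5) tends to zero for each network. Thus $\mathbb E^\alpha F(N)$ agrees for every bounded $F$. ∎

## C Additive responses

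### C.1 Proof of Equation (7)

Fix a recorded population $i$, and let $X=A_i[0,H]$. Let $\mathbb E^{(k)}$ refer to the run in which the first $k$ flagged events are blocked and flagging then stops. Write $(j_k,s_k)$ for the $k$th flag, and set $s_k=\infty$ if there is none. We claim that

$$
\mathbb E^{(k)}X-\mathbb E^{(k-1)}X=-\mathbb E^\alpha\,\Psi_{ij_k}(H-s_k).\tag{14}
$$

The two runs on the left agree unless a $k$th flag occurs by time $H$. The left side therefore equals

$$
I_k^+(1,\dots,1,1;X)-I_k^+(1,\dots,1,T_s;X).
$$

**Approximation by physical experiments.** For $n\ge2$, put

$$
P_n=U\sum_{m<n}\Theta^m=\sum_\gamma a_\gamma x^\gamma.
$$

Its degree is at most $bn$, and $|P_n|_1\le2^{bn+1}$. The polynomial $1-x_0P_n=\Theta^n$ vanishes to second order at $(1,\dots,1)$. Evaluating it and its gradient there gives

$$
\sum_\gamma a_\gamma=1,\qquad\sum_\gamma a_\gamma\gamma_0=-1,\qquad\sum_\gamma a_\gamma\gamma_l=0\quad(l\ge1).\tag{15}
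$$

Use a grid with $\Delta/h$ an integer, $h\le1/n$ and $B\varpi(h)\le4^{-n}$. Define

$$
q=\sum_\gamma a_\gamma T_sT^\gamma=T_sT_{t(s)}^{-1}(1-\Theta^n).
$$

Then $\|q-1\|\le3\cdot4^{-n}$.

**Use of additivity.** Expand the first $k-1$ arguments of $I_k^+(q,\dots,q,T_sT^\gamma;X)$ into monomials. Each term is an expectation in a responsive experiment without blocking.

Fix its seed. Partition the event $\{s_k\le H\}$ according to $j_k$, the grid time $t=t(s_k)$, and the train scheduled by the earlier flags. Each cell is determined by the record before $t$. On each cell, Lemma 3 replaces the experiment by a fixed train. Apply Equation (6) successively to the pulses of $\gamma$, which all occur at or after $t$. Summing over cells and monomials gives

$$
I_k^+(q,\dots,q,T_sT^\gamma;X)-I_k^+(q,\dots,q,T_s;X)
=I_k^+\Big(q,\dots,q,T_s;\ \sum_l\gamma_l\,\Psi_{ij_k}(H-t(s_k)-l\Delta)\Big).
$$

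Multiply by $a_\gamma$ and sum. By Equation (15),

$$
I_k^+(q,\dots,q,q;X)-I_k^+(q,\dots,q,T_s;X)=-I_k^+\big(q,\dots,q,T_s;\Psi_{ij_k}(H-t(s_k))\big).\tag{16}
$$

**Passage to the limit.** Let $n\to\infty$ with $k$ fixed. By Lemma 2 and uniform continuity of $\Psi$ on bounded intervals, the right side of Equation (16) tends to the right side of Equation (14).

On the left, split $X=\min(X,n^2)+(X-n^2)_+$. For the bounded part, replacing $q$ by $1$ costs $O(n^24^{-n})$. For the remainder, expand $q$ into experiments with at most $kbn$ pulses and use $(X-n^2)_+\le\theta^{-1}e^{\theta(X-n^2)}$. Its contribution to either term is at most

$$
2^{k(bn+1)}\,C^{1+kbn}\,\theta^{-1}e^{-\theta n^2}\longrightarrow0.
$$

The remainder also vanishes in the limiting runs, by the moment bound. This proves Equation (14).

Now sum Equation (14) over $k$. The run defining $\mathbb E^{(k)}$ agrees with the suppressed run unless the latter has more than $k$ blocks. The second moments of $X$ are uniformly bounded, so Cauchy–Schwarz gives $\mathbb E^{(k)}X\to\mathbb E^\alpha X$. The sum on the right converges by dominated convergence. Since $\mathbb E^{(0)}$ is the passive expectation, Equation (7) follows. ∎

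### C.2 Proof of Equation (8)

Put $\Gamma=E\Lambda E^\top$ and $M(t)=\mathbb E^DA[0,t]$, and let $\bar r=\lim_{t\to\infty} M(t)/t$. The blocking coins are independent of the past, so the blocked events have mean measure $\Gamma M(ds)$, and $r^D=D\bar r$.

Divide Equation (7) by $H$. The function $\Psi$ is bounded and converges at infinity, and $(M(H)-M(H-u))/H\to0$ for each fixed $u$. Letting $H\to\infty$ gives

$$
\bar r=r-(R-I)\Gamma\bar r.
$$

It follows that

$$
r-r^D=RE\Lambda E^\top\bar r,\qquad\big[I+E^\top(R-I)E\Lambda\big]E^\top\bar r=E^\top r.
$$

Eliminating $E^\top\bar r$ proves Equation (8). ∎

### C.3 Stable linear Hawkes networks satisfy the hypotheses

A pulse adds an independent cluster. Equation (6) therefore holds with $\Psi$ equal to the cumulative mean response, which is continuous and has limit $R-I$.

Let $\mu_i$ be the immigration rates, and let $Z_i$ be the total size of a cluster started at population $i$. Subcriticality and Poisson offspring give $\mathbb E[Z_ie^{\theta Z_i}]<\infty$ for small $\theta>0$. The Poisson exponential formula and $e^x-1\le xe^x$ bound the logarithmic moment generating function of the stationary count on $[0,H]$ by

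$$
\theta H\sum_i\mu_i\,\mathbb E[Z_ie^{\theta Z_i}].
$$

Blocking only removes descendants. Delivering at most $k$ pulses adds at most $k$ preassigned independent clusters per target. This proves the moment bound in Assumption 3, and also the tail bound in Corollary 1.

The children of events before time zero contribute $o(H)$ to the mean counts on $[0,H]$. Hence the long-run rates exist and equal the stationary rates of the intervened network.

Finally, $K_{\rm eff}=I-R^{-1}$ is nonnegative with spectral radius below one (Anonymous, 2026, Appendix C.1). The same is then true of $K_{\rm eff}D$. The bracket in Equation (8) has determinant

$$
\det\big[I+(R-I)\Gamma\big]=\det\big[R(I-K_{\rm eff}D)\big]\ne0.
$$

## D Constructing response-equivalent networks

Both constructions use a non-target recorded population, called the *readout*, and a hidden variable $Z$ with $|Z|\le1$. The readout becomes active for one time unit with probability $(1+\varsigma\operatorname{Re}Z)/2$, and is otherwise silent. The two networks differ only in the sign $\varsigma=\pm1$.

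### D.1 Proof of Theorem 3

**Construction.** Let $G_j(z)=0$ with $\max_\ell|z_\ell|\le1$, and let $\tau$ bound the latencies. All other targets are silent. Divide time into cycles of length $\tau+2$, and draw an independent fair bit $\beta_a$ for each cycle $a$. Target $j$ has intensity $\beta_a$ during the first time unit of the cycle and zero otherwise.

A hidden register starts the cycle at $u_a=1$ if $\beta_a=1$, and at $u_a=-e^{-1}$ if $\beta_a=0$. During the first $\tau+1$ time units, each quantum arriving on channel $\ell$ multiplies the register by an independent complex number of modulus one and mean $z_\ell$. Such a multiplier exists because the closed disc is the convex hull of the circle. The final value $Z_a$ controls the readout during the last time unit of the cycle. An active readout has intensity $4e$.

**Equal responses.** Fix any train. Write $Z_a=u_aM_aM_a'$, where $M_a$ collects the multipliers from natural events and $M'_a$ those from pulses. Every natural packet arrives within the first $\tau+1$ units of its own cycle.

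Condition on the target's record and on all pulse packets and their multipliers. The variables $u_aM_a$ are then independent across cycles, and each has mean zero:

- If cycle $a$ contains $k\ge1$ natural events, the mean is $G_j(z)^k=0$.
- If it contains none, the mean is proportional to $\frac12e^{-1}\cdot1+\frac12\cdot(-e^{-1})=0$.

The variables $\operatorname{Re}Z_a$ are therefore conditionally independent and centered. So the readout activations are independent fair bits, independent of the target's record. The target's record has a law that depends on neither the train nor $\varsigma$. This proves the first statement.

**Opposite benefits.** Under gain $1-\eta$, a cycle with $\beta_a=1$ has a Poisson number of retained events with mean $1-\eta$. The mean of $M_a$ in such a cycle is the probability $e^{-(1-\eta)}$ that there are none. Hence

$$
\mathbb EZ_a=\tfrac12e^{-1}(e^\eta-1).
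$$

Per cycle, the target's mean count falls by $\eta/2$, and the readout's mean count changes by $2e\,\varsigma\,\mathbb EZ_a$. Thus

$$
V_j(\eta)=\frac{\eta/2-\varsigma(e^\eta-1)}{\tau+2}.
$$

This is positive for $\varsigma=-1$. It is negative for $\varsigma=1$, because $e^\eta-1>\eta/2$. ∎

### D.2 Proof of Theorem 4

The construction is a moment-matching argument based on a finite difference.

**Construction.** For $x\in[0,1/3]$ and $s\in[0,1]$, define

$$
w_x(s)=1-x(1-s),\qquad z_x(s)=1+\log w_x(s)-\frac{x}{w_x(s)}.
$$

Both $-\log w_x$ and $x/w_x$ lie between $0$ and $x/(1-x)\le1/2$. Hence $z_x\in[0,1]$.

Let $v=\log w_x$, so that $z_x-1=v-v'$ and $v(1)=0$. For a packet released at $s\le1$, the Poisson exponential formula gives

$$
\mathbb E\prod_{\text{arrivals }t\le1}z_x(t)=\exp\int_s^1e^{-(t-s)}\big(v(t)-v'(t)\big)\,dt=w_x(s).\tag{17}
$$

Given a hidden value $x$, the target has intensity $1/w_x(s)\le3/2$ on $[0,1]$ and is silent afterwards. Its integrated intensity is

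$$
\kappa(x)=\int_0^1\frac{ds}{w_x(s)}=\sum_{m\ge0}\frac{x^m}{m+1}\le\frac32.
$$

Put $\delta=1/(3(n+1))$. Draw $i$ from the binomial law with parameters $n+1$ and $1/2$, and set

$$
x=i\delta,\qquad u=(-1)^{n+1-i}e^{\kappa(x)-3/2},\qquad Z=u\prod_{\text{all arrivals }t\le1}z_x(t).
$$

Then $|Z|\le1$. This variable controls the readout on $(1,2]$, and an active readout has intensity one. For any function $g$,

$$
\mathbb E\big[ue^{-\kappa(x)}g(x)\big]=e^{-3/2}\,2^{-(n+1)}\,\nabla_\delta^{n+1}g(0),\tag{18}
$$

where $\nabla_\delta$ is the forward difference with step $\delta$.

**Equal responses.** Fix the protocol's seed. Given $x$, the target's events form a Poisson process that pulses do not affect. Its density at $t_1<\dots<t_m$ is $e^{-\kappa(x)}\prod_a1/w_x(t_a)$. The pulse times $s_1,\dots,s_k$ before time one are functions of this record, with $k\le n$. Later pulses have no effect.

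By Equation (17), the natural packets contribute the factor $\prod_aw_x(t_a)$ to the conditional mean of $Z$. This cancels the product in the density. The mean of $Z$ times the density of the target's record is therefore

$$
\mathbb E\Big[ue^{-\kappa(x)}\prod_{l=1}^kw_x(s_l)\Big].
$$

The product is a polynomial in $x$ of degree at most $n$, so Equation (18) shows that this expectation vanishes. Given the seed and the target's record, the readout is active with probability $1/2$ in both networks. The observed laws agree.

**Different outcomes.** Under gain $1-\eta$, Equation (17) and the Poisson exponential formula give

$$
\mathbb EZ=\mathbb E\Big[u\exp\Big((1-\eta)\int_0^1\frac{w_x(s)-1}{w_x(s)}\,ds\Big)\Big]=e^{1-\eta}\,\mathbb E\big[ue^{-\kappa(x)}e^{\eta\kappa(x)}\big].
$$

The function $e^{\eta\kappa(x)}$ has nonnegative Taylor coefficients, with radius of convergence at least one. Its coefficient of $x^{n+1}$ is at least $\eta/(n+2)$. Every monomial has a nonnegative $(n+1)$th forward difference at zero. For $x^{n+1}$, that difference is

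$$
(n+1)!\,\delta^{n+1}\ge(3e)^{-(n+1)}.
$$

Equation (18) and $n+2\le2^{n+1}$ now yield

$$
\mathbb EZ\ge e^{-3/2}\,\eta\,(12e)^{-(n+1)}.
$$

The probabilities that the readout fires differ between the two networks by $(1-e^{-1})\,\mathbb EZ$. Since $(1-e^{-1})e^{-3/2}>1/8$ and $12e<33$, this proves Equation (10). ∎
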